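\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ip}[2]{\big\langle #1,#2\big\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\TN}{TN}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Optimal Exploration by Sampling has a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the pure exploration linear bandit problem, a learner takes noisy linear
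measurements of an unknown $\theta_*\in\R^d$ in order to find the arm $z\in\Z$ that
maximizes $z^\top\theta_*$. Li, Jamieson and Jain showed that their sampling algorithm
PEPS drives the posterior probability of error to zero with the optimal exponent,
almost surely. Their proof takes eighteen lemmas and six families of high-probability
events. We prove the theorem, for the same algorithm and a wider range of tunings,
from three elementary observations and four short lemmas. The argument needs no
confidence ellipsoid, elliptical potential, covering or burn-in time. It also gives
the exponent for degenerate parameter sets, which the original proof tacitly excludes
and for which the original formula can fail.
\end{abstract}

\section{Introduction}

A learner in a linear bandit measures an unknown vector $\theta_*$ along directions
chosen from a set $\X$. In pure exploration, its only task is to name the best arm in
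a second set $\Z$. The best possible rate of learning is the value $\tau^*$ of a
zero-sum game, in which one player picks measurements and the other picks a parameter
with a different best arm. Li, Jamieson and Jain~\cite{LJJ} found that the second
player can be implemented by sampling from a truncated Gaussian, with no projections.
Their main theorem says that the resulting algorithm, PEPS, has posterior error
probability $e^{-T\tau^*+o(T)}$ after an epoch of $T$ measurements.

The algorithm is simple, but its analysis is long. The center and the support of the
Gaussian both move with the data, and the resulting errors are bounded one at a time
on high-probability events. This raises a question: \emph{can the optimality of PEPS
be read off from the textbook bound for exponential weights?}

We show that it can. We keep the outline of~\cite{LJJ}, two no-regret learners followed
by a Laplace approximation, and change how it is carried out. Charging the sampling
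player the observed squared loss removes the moving center exactly. The doubling
schedule, which is already part of the algorithm, turns first-moment bounds into
almost sure ones. The Laplace approximation becomes an application of Dini's theorem.
No result of~\cite{LJJ} is used.

\subsection{Problem Setting and Notation}

Let $\X,\Z\subset\R^d$ be finite and let $\theta_*\in\Theta\subset\R^d$. In round $t$
the learner picks $x_t\in\X$ and sees $y_t=x_t^\top\theta_*+\epsilon_t$, where
$\epsilon_t\sim N(0,1)$ is independent of everything drawn before it.

\medskip\noindent\textbf{Goal:} identify $z_*=\arg\max_{z\in\Z}z^\top\theta_*$.
The assumptions are those of~\cite{LJJ}.

\begin{assumption}\label{as}
The set $\Theta$ is compact with non-empty interior, $\|x\|_2\le L$ for $x\in\X$,
$\spn\Z\subset\spn\X$, and $z_*$ is unique.
\end{assumption}

\paragraph{Notation.}
Write $\triangle_\X$ for the simplex over $\X$, $A(\lambda)=\sum_x\lambda_xxx^\top$,
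$\|v\|_A^2=v^\top Av$ and $\ip{\mu}{h}=\int h\,d\mu$. For a compact set $K$ of
positive volume, $U_K$ is the uniform distribution on $K$ and $\TN(\theta,\Sigma;K)$
is $N(\theta,\Sigma)$ conditioned on $K$. The alternative sets are
\[
\Theta_z^c=\{\theta\in\Theta:\ (z'-z)^\top\theta\ge0
\text{ for some }z'\in\Z\setminus\{z\}\},
\qquad \Alt=\Theta^c_{z_*}.
\]
PEPS conditions Gaussians on these sets, so its definition presupposes that they have
positive volume. The payoff and the value of the game are\footnote{Equation (1)
of~\cite{LJJ} prints $A(\lambda)^{-1}$ for $A(\lambda)$, and the definition after it
omits $z'\ne z$. We follow the definitions used in the proofs there. All references
to parts of~\cite{LJJ} are to the arXiv version.}
\[
D(\lambda,\theta)=\tfrac12\|\theta-\theta_*\|^2_{A(\lambda)},
\qquad
\tau^*=\max_{\lambda\in\triangle_\X}\ \min_{\theta\in\Alt}D(\lambda,\theta).
\]
We also write $D(x,\theta)=\frac12(x^\top(\theta-\theta_*))^2$ and
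$D(\lambda,q)=\E_{\theta\sim q}D(\lambda,\theta)$. The function $D$ is bounded and
Lipschitz on $\triangle_\X\times\Theta$. A density does not see sets of volume zero,
so we also need
\[
m_K(\lambda)=\essinf_{\theta\in K}D(\lambda,\theta),
\qquad
\bar\tau=\max_{\lambda\in\triangle_\X}m_{\Alt}(\lambda).
\]
Each $m_K$ is Lipschitz because $D$ is. Call the instance \emph{nondegenerate} if every
ball centered in $\Alt$ meets $\Alt$ in positive volume, and every ball centered at
$\theta_*$ meets $\Theta$ in positive volume. In that case $\bar\tau=\tau^*$ and
$m_\Theta\equiv0$, by continuity of $D$.

\paragraph{Epochs.}
PEPS restarts in epochs $\ell=0,1,\dots$ of length $T=T_\ell=2^\ell$. We usually drop
$\ell$ from the notation, and $\sum_t$ runs over $1\le t\le T$. Within an epoch,
$w\in\triangle_\X$ is the empirical distribution of $x_1,\dots,x_T$, and for $t\ge1$,
\begin{equation}\label{eq:ridge}
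V_t=I+\sum_{s\le t}x_sx_s^\top,\qquad
\hat\theta_{t+1}=V_t^{-1}\sum_{s\le t}x_sy_s,\qquad
M_t=\sum_{s\le t}\epsilon_sx_s .
\end{equation}
We write $\E_t$ for expectation given everything before round $t$. Constants in
$O(\cdot)$ are deterministic and do not depend on $t$ or $\ell$. Statements involving
$o(\cdot)$ hold almost surely as $\ell\to\infty$.

\section{Motivating Our Approach}\label{sec:motivation}

The proof rests on three observations, which we establish here in full.

\paragraph{The moving center is a normalizing constant.}
Define the loss of $\theta$ in round $t$, and its regularized cumulative loss, by
\[
f_t(\theta)=\tfrac12(y_t-x_t^\top\theta)^2-\tfrac12\epsilon_t^2
=D(x_t,\theta)-\epsilon_tx_t^\top(\theta-\theta_*),
\qquad
F_t(\theta)=\tfrac12\|\theta\|_2^2+\sum_{s\le t}f_s(\theta).
\]
Since $\Theta$ is bounded, $\E\sup_\Theta f_t^2=O(1)$. For $t\ge1$, the function $F_t$
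is quadratic with Hessian $V_t$ and minimizer $\hat\theta_{t+1}$. Hence, for every
$\eta>0$,
\begin{equation}\label{eq:gibbs}
\TN(\hat\theta_{t+1},\eta^{-1}V_t^{-1};K)
\ \text{ has density proportional to }\ e^{-\eta F_t}\ \text{ on }K.
\end{equation}
On a fixed set $K$, these Gaussians are thus exactly the iterates of exponential
weights for the losses $f_t$. Given $x_t$, the loss $f_t$ is an unbiased estimate of
the true payoff $D(x_t,\cdot)$.

\paragraph{First moments suffice.}
Let $R=R_\ell$ be random variables and let $c>0$. Then
\begin{equation}\label{eq:first}
\E|R|=O(T^{1-c})\quad\Longrightarrow\quad R=o(T).
\end{equation}
Indeed, $T_\ell=2^\ell$, so the series $\sum_\ell|R_\ell|/T_\ell$ has finite mean and
its terms tend to zero almost surely. In particular, if $\xi_t$ is determined by the
end of round $t$, then
\begin{equation}\label{eq:mart}
\E\xi_t^2=O(1)\quad\Longrightarrow\quad\sum_t\xi_t=\sum_t\E_t\xi_t+o(T),
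\end{equation}
because the differences $\xi_t-\E_t\xi_t$ are orthogonal, so their sum has first
absolute moment $O(\sqrt T)$.

\paragraph{One inequality serves both players.}
Let $h_t$ be a bounded random function, determined by the end of round $t$, with
$\E\|h_t\|_\infty^2=O(1)$. Take a deterministic distribution $\mu_1$ and step size
$0<\eta=O(T^{-c})$, and set $\mu_{t+1}\propto e^{\eta h_t}\mu_t$. Hoeffding's
lemma~\cite[Lemma A.1]{CBL} gives
$\log\ip{\mu}{e^{\eta h}}\le\eta\ip{\mu}{h}+\eta^2\|h\|_\infty^2/2$ for any
distribution $\mu$ and bounded $h$. By telescoping, Hoeffding's lemma, and then
\eqref{eq:first} and \eqref{eq:mart},
\begin{align}
\frac1\eta\log\ip{\mu_1}{e^{\eta\sum_th_t}}
=\sum_t\frac1\eta\log\ip{\mu_t}{e^{\eta h_t}}
&\le\sum_t\ip{\mu_t}{h_t}+\frac\eta2\sum_t\|h_t\|_\infty^2\notag\\
&=\sum_t\ip{\mu_t}{\E_th_t}+o(T).\label{eq:ew}
\end{align}

\section{Analyzing Best Arm Identification Through Sampling}

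Algorithm~\ref{alg} restates PEPS. It mixes in the $G$-optimal design
$\lambda^G\in\triangle_\X$, about which we use only that its support spans $\spn\X$.
We allow any fixed $\alpha$ and any deterministic step sizes such that, for some $c>0$
and all large $\ell$,
\begin{equation}\label{eq:tuning}
0<\alpha<\tfrac12,\qquad \eta_\lambda,\eta_p\in[\,T^{c-1},\,T^{-c}\,].
\end{equation}
This covers the tuning of~\cite{LJJ}, where $\alpha=1/4$ and both step sizes equal
$T^{-1/2}$ up to logarithmic factors. (If $|\X|=1$, the value of $\eta_\lambda$ has no
effect.)

\begin{algorithm}[ht]
\caption{Epoch $\ell$ of PEPS~\cite{LJJ}, with $T=2^\ell$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\lambda_1$ be uniform on $\X$, $V_0=I$, and $\hat\theta_1$ any fixed vector
\FOR{$t=1,\dots,T$}
\STATE Pick $\hat z_t\in\arg\max_{z\in\Z}z^\top\hat\theta_t$ and draw
$\theta_t\sim\TN(\hat\theta_t,\eta_p^{-1}V_{t-1}^{-1};\Theta^c_{\hat z_t})$
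\STATE Draw $x_t\sim\tilde\lambda_t=(1-t^{-\alpha})\lambda_t+t^{-\alpha}\lambda^G$,
observe $y_t$, and form $V_t,\hat\theta_{t+1}$ by \eqref{eq:ridge}
\STATE Set $\lambda_{t+1}\propto e^{2\eta_\lambda g_t}\lambda_t$, where
$g_t(x)=\frac12(x^\top(\theta_t-\hat\theta_t))^2$
\ENDFOR
\STATE Draw $\theta\sim\pi_\ell=\TN(\hat\theta_{n+1},V_n^{-1};\Theta)$ and return
$\tilde z_\ell\in\arg\max_{z\in\Z}z^\top\theta$
\end{algorithmic}
\end{algorithm}

In the last line, the pseudocode of~\cite{LJJ} has $n=T$ and the theorem there has
$n=T-1$. We treat both. The following four lemmas are proved in
Appendix~\ref{sec:proofs}.

\paragraph{Laplace approximation.}
One estimate handles both the final posterior ($\eta=1$) and the inflated posterior
used for sampling ($\eta=\eta_p$).

\begin{lemma}\label{lem:laplace}
Let $K\subset\Theta$ be compact with positive volume, let $n\in\{T-1,T\}$, and let
$\eta=\eta_\ell$ satisfy $\eta T\to\infty$. Then
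$-\frac1\eta\log\ip{U_K}{e^{-\eta F_n}}=T\,m_K(w)+o(T)$.
\end{lemma}

\paragraph{Forced exploration.}
A crude bound on the estimation error is enough. Let $P$ be the orthogonal projection
onto $\spn\X$, and let $\delta_t=\|P(\hat\theta_t-\theta_*)\|_2$.

\begin{lemma}\label{lem:estimate}
$\E\delta_t^4=O(t^{4\alpha-2})$.
\end{lemma}

\paragraph{The two learners.}
Let $q_t$ be the distribution on the \emph{true} alternative set $\Alt$ with density
proportional to $e^{-\eta_pF_{t-1}}$. By \eqref{eq:gibbs}, $q_t$ is the conditional
law of $\theta_t$ whenever $t\ge2$ and $\hat z_t=z_*$.

\begin{lemma}[$\min$-learner]\label{lem:min}
$\sum_tD(\lambda_t,q_t)\le T\,m_{\Alt}(w)+o(T)$.
\end{lemma}

\begin{lemma}[$\max$-learner]\label{lem:max}
For each fixed $\lambda\in\triangle_\X$,
$\ \sum_tD(\lambda,q_t)\le\sum_tD(\lambda_t,q_t)+o(T)$.
\end{lemma}

\subsection{Theoretical Guarantees}

Equation \eqref{eq:main} below is the main theorem of~\cite[Section 3.1]{LJJ}.

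\begin{theorem}\label{thm}
Under Assumption~\ref{as} and the tuning \eqref{eq:tuning}, with probability one,
\begin{equation}\label{eq:general}
-\frac1{T_\ell}\log\Prob_{\theta\sim\pi_\ell}(\tilde z_\ell\ne z_*)
=\bar\tau-m_\Theta(w)+o(1).
\end{equation}
In particular, on every nondegenerate instance, with probability one,
\begin{equation}\label{eq:main}
\lim_{\ell\to\infty}-\frac1{T_\ell}
\log\Prob_{\theta\sim\pi_\ell}(\tilde z_\ell\ne z_*)=\tau^*.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda^*$ maximize $m_{\Alt}$. Each $q_t$ has a density on $\Alt$, so
$D(\lambda^*,q_t)\ge\bar\tau$. By Lemmas~\ref{lem:max} and~\ref{lem:min},
\[
T\bar\tau\le\sum_tD(\lambda^*,q_t)\le\sum_tD(\lambda_t,q_t)+o(T)
\le T\,m_{\Alt}(w)+o(T).
\]
Since $m_{\Alt}(w)\le\bar\tau$, it follows that $m_{\Alt}(w)\to\bar\tau$. Ties between
arms occur only on finitely many hyperplanes, so by \eqref{eq:gibbs},
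\[
\Prob_{\theta\sim\pi_\ell}(\tilde z_\ell\ne z_*)=\pi_\ell(\Alt)
=\frac{\vol\Alt}{\vol\Theta}\cdot
\frac{\ip{U_{\Alt}}{e^{-F_n}}}{\ip{U_\Theta}{e^{-F_n}}}.
\]
Lemma~\ref{lem:laplace} with $\eta=1$ now gives
$-\frac1T\log\pi_\ell(\Alt)=m_{\Alt}(w)-m_\Theta(w)+o(1)$, which proves
\eqref{eq:general}. On a nondegenerate instance, $\bar\tau=\tau^*$ and
$m_\Theta\equiv0$.
\end{proof}

\paragraph{Remark: Degenerate parameter sets.}
Nondegeneracy is not listed among the assumptions of~\cite{LJJ}, but the proof there
uses it. The Laplace lemma in Appendix E of that paper is stated for open sets and
needs every cell of an arbitrarily fine cover to have positive volume. It is then
applied to $\Alt$ and $\Theta$.

Neither half of the condition can be dropped from \eqref{eq:main}. Take $d=1$,
$\X=\Z=\{-1,1\}$ and $\theta_*=1$, so that $D(\lambda,\theta)=(\theta-1)^2/2$ and
$\Alt=\Theta\cap(-\infty,0]$. For $\Theta=[-3,-2]\cup\{0\}\cup[1,2]$ we have
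$\tau^*=1/2$, while the limit is $9/2$ by \eqref{eq:general}. For
$\Theta=[-3,-2]\cup\{1\}\cup[2,3]$ we have $\tau^*=9/2$, while the limit is $4$.

The condition holds whenever $\Theta$ and $\Alt$ are finite unions of convex bodies.
This includes every convex $\Theta$ with the origin in its interior, and the
multi-armed bandit with $\Theta=[0,1]^d$.

\paragraph{Remark: What has been removed.}
The table compares the tools used for each step. The only tail bound left is the
Chernoff bound on pull counts in the proof of Lemma~\ref{lem:estimate}.

\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Appendices C--E of~\cite{LJJ} & This paper\\
\midrule
Moving center & Recursive least squares, elliptical potential lemma
 & Absent, by \eqref{eq:gibbs}\\
Estimation & Self-normalized bound, Kiefer--Wolfowitz theorem, two burn-in times
 & One moment bound\\
Almost sure limit & Six good events, Azuma--Hoeffding, a cover of $\triangle_\X$
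 & First moments, by \eqref{eq:first}\\
Integrals to minima & A shrinking argument for the regret, a cover of $\Theta$ for the
 posterior & Dini's theorem, once\\
\bottomrule
\end{tabularx}
\end{center}

\section{Related Work}

\paragraph{Pure Exploration as a Game}
Best arm identification in linear bandits goes back to Soare, Lazaric and
Munos~\cite{SLM}. Solving a zero-sum game through no-regret learning, as in the first
display in the proof of Theorem~\ref{thm}, follows Freund and Schapire~\cite{FS}. It was
brought to pure exploration in~\cite{DKM,DMSV}. Liu, Qin and You~\cite{LQY} solve the
game by Frank--Wolfe steps when the parameter is known, and leave the analysis of their
posterior sampling version open.

\paragraph{Sampling Based Approaches}
The algorithm, the theorem and the device of comparing with a sampler on the true
alternative set all come from~\cite{LJJ}. The closest later work is by Kone, Jourdan
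and Kaufmann~\cite{KJK}. They obtain the optimal posterior exponent for Pareto set
identification, with a variant of PEPS that needs no restarts and has a stopping rule.
Their analysis of the $\min$-learner (Appendix D.3.3 there) also uses a potential
centered at the current estimate and works on a good event. Kone and
Jamieson~\cite{KJ} carry the approach to tabular Markov decision processes. These two
papers concern other algorithms and prove further guarantees that we do not address.

\paragraph{Posterior Convergence}
The posterior exponent as a criterion for best arm identification, and its computation
by a Laplace approximation under adaptive sampling, are due to Russo~\cite{Russo}.
Essential infima appear as posterior exponents in Shalizi~\cite{Shalizi}.
Lemma~\ref{lem:laplace} is a result of this familiar kind.

\paragraph{Online Learning and Posterior Sampling}
The identity \eqref{eq:gibbs} is classical in online regression~\cite{Vovk,KN}, and
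\eqref{eq:ew} is the usual potential argument~\cite{CBL}. Thompson sampling has been
analyzed as exponential weights on a squared prediction loss, in the regret setting, by
L.~Li~\cite{Li} and by Zhang~\cite{Zhang}. We claim none of these tools as new. Our
contribution is to show that, together with \eqref{eq:first}, they give the whole
theorem.

\section{Conclusion}

The optimality of PEPS follows from the exponential weights inequality, applied once
to each player, together with a Laplace approximation and a moment bound. The proof
works for a polynomial range of step sizes and does not use convexity of $\Theta$. Like
the original, it relies on a bounded parameter set, forced exploration and restarts. It
would be interesting to find an equally short argument without them.

\appendix

\section{Proofs of the Lemmas}\label{sec:proofs}

\subsection{Guarantee on the Laplace approximation}

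\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
We have
\[
F_T(\theta)-T\,D(w,\theta)=\tfrac12\|\theta\|_2^2-M_T^\top(\theta-\theta_*),
\qquad F_{T-1}=F_T-f_T .
\]
Since $\E\|M_T\|_2^2\le L^2T$, the quantity $\sup_\Theta|F_n-T\,D(w,\cdot)|$ has mean
$O(\sqrt T)$, and so it is $o(T)$ by \eqref{eq:first}. Therefore
\[
-\frac1\eta\log\ip{U_K}{e^{-\eta F_n}}=T\,\psi_{\eta T}(w)+o(T),
\qquad\text{where}\quad
\psi_r(\lambda)=-\log\big\|e^{-D(\lambda,\cdot)}\big\|_{L^r(U_K)}.
\]
On a probability space, the $L^r$ norm increases to the $L^\infty$ norm as
$r\to\infty$. Thus $\psi_r$ decreases to $m_K$ pointwise. The functions $\psi_r$ and
$m_K$ are continuous on the compact set $\triangle_\X$, so the convergence is uniform
by Dini's theorem. Hence $\psi_{\eta T}(w)=m_K(w)+o(1)$.
\end{proof}

\subsection{Guarantee on the estimate}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
The error $\delta_1$ is a constant. For $t\ge1$, \eqref{eq:ridge} gives
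$\hat\theta_{t+1}-\theta_*=V_t^{-1}(M_t-\theta_*)$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\delta_{t+1}^4\le
\Big(\E\|PV_t^{-1}\|_{\mathrm{op}}^8\cdot\E\|M_t-\theta_*\|_2^8\Big)^{1/2}.
\end{equation}
Integrating out $\epsilon_t,\dots,\epsilon_1$ in turn gives
$\E e^{v^\top M_t}\le e^{tL^2\|v\|_2^2/2}$ for all $v\in\R^d$. The coordinates of
$M_t/\sqrt t$ therefore have bounded exponential moments, and
$\E\|M_t-\theta_*\|_2^8=O(t^4)$.

Put $u=t^{1-\alpha}$, and let $N_x$ count the pulls of $x$ in the first $t$ rounds. In
each of these rounds, $x$ has conditional probability at least
$t^{-\alpha}\lambda_x^G$. Since $1-e^{-1}\ge\frac12$, successive conditioning and
Markov's inequality give
\[
\E e^{-N_x}\le\big(1-\tfrac12t^{-\alpha}\lambda^G_x\big)^t\le e^{-u\lambda_x^G/2},
\qquad
\Prob\big(N_x\le u\lambda_x^G/4\big)\le e^{-u\lambda_x^G/4}.
\]
Summing over the support of $\lambda^G$, we get $V_t\succeq\frac u4A(\lambda^G)$
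outside an event of probability $O(u^{-8})$. This inequality implies
$\|PV_t^{-1}\|_{\mathrm{op}}=O(1/u)$, because $V_t$ commutes with $P$ and
$A(\lambda^G)$ is positive definite on $\spn\X$. On the exceptional event the norm is
at most $1$, since $V_t\succeq I$. Hence
$\E\|PV_t^{-1}\|_{\mathrm{op}}^8=O(u^{-8})$, and the right side of \eqref{eq:cs} is
$O(t^2u^{-4})=O(t^{4\alpha-2})$.
\end{proof}

\subsection{Guarantee on the min-learner}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
We have $q_{t+1}\propto e^{-\eta_pf_t}q_t$ and $\E_tf_t=D(\tilde\lambda_t,\cdot)$. So
\eqref{eq:ew}, with $\mu_t=q_t$, $h_t=-f_t$ and $\eta=\eta_p$, gives
\[
\sum_tD(\tilde\lambda_t,q_t)
\le-\frac1{\eta_p}\log
\frac{\ip{U_{\Alt}}{e^{-\eta_pF_T}}}{\ip{U_{\Alt}}{e^{-\eta_pF_0}}}+o(T)
\le T\,m_{\Alt}(w)+o(T).
\]
In the second step, the denominator is at most $1$ because $F_0\ge0$, and
Lemma~\ref{lem:laplace} applies to the numerator because $\eta_pT\ge T^c$. Replacing
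$\tilde\lambda_t$ by $\lambda_t$ changes the left side by
$O(\sum_tt^{-\alpha})=o(T)$.
\end{proof}

\subsection{Guarantee on the max-learner}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Since $\theta_t\in\Theta$ and $|x^\top(\hat\theta_t-\theta_*)|\le L\delta_t$, expanding
the square gives
\[
g_t(x)=D(x,\theta_t)+O(\delta_t+\delta_t^2)\qquad\text{for all }x\in\X.
\]
In particular, $\E\|g_t\|_\infty^2=O(1)$ by Lemma~\ref{lem:estimate}. Put
$\eta=2\eta_\lambda$. As $\lambda_1$ is uniform, \eqref{eq:ew} gives
\[
\sum_t\ip{\lambda}{g_t}-\frac{\log|\X|}{\eta}
\le\frac1\eta\log\ip{\lambda_1}{e^{\eta\sum_tg_t}}
\le\sum_t\ip{\lambda_t}{\E_tg_t}+o(T).
\]
Applying \eqref{eq:mart} on the left and using $1/\eta=o(T)$, we obtain
\begin{equation}\label{eq:hedge}
\sum_t\ip{\lambda}{\E_tg_t}\le\sum_t\ip{\lambda_t}{\E_tg_t}+o(T).
\end{equation}

It remains to identify $\E_tg_t$. If $\hat z_t\ne z_*$, then
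\[
(\hat z_t-z_*)^\top(\hat\theta_t-\theta_*)\ge\min_{z\ne z_*}(z_*-z)^\top\theta_*>0 .
\]
As $\Z$ is a finite subset of $\spn\X$, this shows that
$\mathbf 1\{\hat z_t\ne z_*\}=O(\delta_t)$. If instead $\hat z_t=z_*$ and $t\ge2$, then
$\theta_t$ has conditional law $q_t$. Since $D$ is bounded, in both cases
\[
\E_tg_t(x)=D(x,q_t)+O(\delta_t+\delta_t^2)\qquad\text{for }t\ge2,\ x\in\X,
\]
and for $t=1$ the error is $O(1)$. By Lemma~\ref{lem:estimate} and Jensen's inequality,
$\sum_t(\delta_t+\delta_t^2)$ has mean $O(T^{1/2+\alpha})$, so it is $o(T)$ by
\eqref{eq:first}. Substituting into both sides of \eqref{eq:hedge} proves the lemma.
\end{proof}

\end{document}
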